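# The duality gap of quasilinear parabolic control problems with averaged-in-time state-constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider optimal control of a quasilinear parabolic PDE in dimension $d=2,3$, with bounded controls and with bounds on the time average of the state at every point of the domain. We ask how far this problem is from being convex when the horizon $T$ is large. If part of the boundary carries Dirichlet conditions and a Slater condition holds uniformly in $T$, the Lagrangian duality gap is $O(T^{2d/(3d+2)})$ for rough data and $O(T^{2d/(3d+4)})$ for regular data. Both exponents are optimal for every nonconstant diffusion coefficient, as shown by examples with one scalar control and a time-dependent source. For time-independent data the optimal cost per unit time converges, and its limit can lie strictly below the value of the stationary problem. With pointwise-in-time constraints the gap can be of order $T$.

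## 1. Introduction

This paper concerns Lagrangian duality for a nonconvex parabolic control problem whose state-constraints are averaged in time and pointwise in space. We determine the worst-case growth of the duality gap with the length $T$ of the time interval.

The problem was introduced by Hoppe and Neitzel [12], building on the analysis of the state equation in [3, 5, 16]. They average the constraints in time to compensate for the low regularity of the linearized equation, and they obtain a multiplier $\nu\in\mathcal M(\overline\Omega)$ together with second-order sufficient conditions. These results are local, as are later second-order results for parabolic state-constraints such as [6]. We ask whether averaging also has a global effect: is there one measure $\nu$ for which minimizing the Lagrangian over *all* admissible controls nearly reproduces the optimal value?

Under the assumptions of Sections 2 and 4 the answer is yes. The cost is of order $T$, whereas the duality gap is $O(T^\theta)$ with the following exponents.

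| | $\theta$ | $d=2$ | $d=3$ |
|---|---|---|---|
| rough data, $\sigma=1$ | $2d/(3d+2)$ | $1/2$ | $6/11$ |
| regular data, $\sigma=2$ | $2d/(3d+4)$ | $2/5$ | $6/13$ |

Here $\sigma$ is the number of spatial derivatives of the state. The exponent comes from a balance of two errors. Switching $N$ times between admissible controls causes transients of total size $N$. Suitably placed switches reproduce a convex combination of time integrals of states up to $TN^{-1/2-\sigma/d}$ in the maximum norm. We prove that none of the four exponents can be lowered, for any nonconstant diffusion coefficient. The examples use a time-dependent source, and the optimal exponent for time-independent data remains open.

Small duality gaps of large nonconvex problems are classically derived from the Shapley–Folkman lemma [2, 7, 23]. Those bounds concern independent blocks and grow with the number of coupling constraints. Sampling arguments reduce this dependence [13] and can handle smooth costs of a Hilbert space valued aggregate [4]. In our problem there is a continuum of constraints, and the dynamics couple the time intervals. Convexification by long-time averaging is known for finite-dimensional control systems [8, 9]. Average constraints and non-steady operation appear in economic model predictive control [1], and [22] relates duality to the turnpike property. We know of no earlier gap estimate, upper or lower, for function-valued averaged constraints on a nonlinear PDE.

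Several of our tools come from discrepancy theory. Proposition 3.3 is an approximate, Sobolev space valued counterpart of the Hobby–Rice theorem [11], based on the partial colouring theorem of Lovett and Meka [14]. Repeated halving by partial colourings is the method of Matoušek [15] and Siegel [20] for approximating zonoids, where rates of the same form occur. Hadamard matrices are a standard source of lower bounds [21]. Large targets were used by Pighin [19] to produce several minimizers in a tracking problem.

Section 2 contains the problem and estimates that are uniform in time. In Section 3 we prove an abstract halving result, which we apply in Section 4 to bound the gap. Section 5 shows that the exponents are optimal. Section 6 treats time-independent data and compares the problem with its stationary and pointwise versions.

**Notation.** We omit $\Omega$ from function spaces and write $\|\cdot\|_\infty$ for the norm of $C(\overline\Omega)$. A subscript $D$ indicates homogeneous Dirichlet conditions on $\Gamma_D$. The space $Z:=\mathbb R\times C(\overline\Omega)$ carries the maximum of the two norms. Constants $c,C>0$ may depend on the data, but never on $T$ or on the control.

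## 2. Model problem and estimates uniform in time

We state the problem and show that the state equation forgets its past at a rate independent of the control.

### 2.1. Model problem and assumptions

For $T\ge1$ we consider

$$
\text{(OCP}_T)\qquad
\begin{aligned}
&\min_{u\in U_{\rm ad}}\ j_T(u):=\int_0^T\Big(\tfrac12\|y_u-y_d\|_{L^2}^2+\tfrac\gamma2\|u\|_{L^2(\Lambda)}^2\Big)\,dt\\
&\text{s.t.}\quad y_a\le\frac1T\int_0^Ty_u\,dt\le y_b\quad\text{on }\overline\Omega,
\end{aligned}
$$

where $y_u$ solves

$$
\text{(SE)}\qquad \partial_ty-\nabla\cdot\xi(y)\mu\nabla y=Bu(t)+f(t),\qquad y(0)=y_0 .
$$

We denote the infimum of $(\mathrm{OCP}_T)$ by $V_T$. All data are given on $\mathbb R_+=(0,\infty)$.

**Assumption 2.1 (rough data).**

1. The domain $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, is bounded. With a relatively open set $\Gamma_N\subset\partial\Omega$, the set $\Omega\cup\Gamma_N$ is Gröger regular with volume-preserving charts. The Dirichlet part $\Gamma_D=\partial\Omega\setminus\Gamma_N$ has positive surface measure.
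2. We have $\xi\in C^{2,1}_{\rm loc}(\mathbb R)$ with $0<\xi_\bullet\le\xi\le\xi^\bullet$. The matrix function $\mu$ is measurable, bounded and uniformly coercive. With $A:=-\nabla\cdot\mu\nabla$, the map $A+1\colon W^{1,p}_D\to W^{-1,p}_D$ is an isomorphism for some $p\in(d,4)$. We fix $s$ with $0<1/s<(1-d/p)/2$.
3. $\Lambda$ is a finite measure space, $B\in\mathcal L(L^s(\Lambda),W^{-1,p}_D)$, and $U_{\rm ad}=\{u: u_a\le u\le u_b\}$ with $u_a\le u_b$ in $L^\infty(\mathbb R_+\times\Lambda)$.
4. We have $f\in L^\infty(\mathbb R_+,W^{-1,p}_D)$, $y_d\in L^\infty(\mathbb R_+,L^2)$, $y_0\in W^{1,p}_D$ and $\gamma>0$.

**Assumption 2.2 (regular data).** In addition, $\partial\Omega=\Gamma_D$ is of class $C^{1,1}$, $\mu$ is Lipschitz, $B\in\mathcal L(L^s(\Lambda),L^2)$, $f\in L^\infty(\mathbb R_+,L^2)$ and $y_0\in H^2\cap H^1_0$.

**Example 2.3.** Assumption 2.1 admits the three kinds of control in [12, Example 2.2]: distributed, Neumann boundary for $d=2$, and purely time-dependent. Compared with [12], we require a Dirichlet part, a control operator acting pointwise in time, and slightly more regularity of $y_0$. Assumption 2.2 admits distributed controls and finitely many actuators in $L^2$.

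Assumption 2.1 holds throughout. We set $(\sigma,q)=(1,p)$ in general and $(\sigma,q)=(2,2)$ if Assumption 2.2 holds, and define

$$
X:=W^{\sigma,q},\qquad \theta:=\frac{2d}{3d+2\sigma},\qquad\text{so that}\qquad \frac1\theta=\frac32+\frac\sigma d .
$$

In both cases $q\ge2$, $\sigma q>d$ and $\sigma\le d$.

On every bounded interval, (SE) has a unique solution in $W^{1,s}(W^{-1,p}_D)\cap L^s(W^{1,p}_D)$, see [3, Proposition 3.5]. With the Kirchhoff transform $\Xi(y):=\int_0^y\xi$, the equation reads $\partial_ty+A\Xi(y)=Bu+f$. The next lemma is proved in Appendix A.

**Lemma 2.4.** *There is $\alpha>0$ such that for all $u\in U_{\rm ad}$ and $t\ge0$*

$$
\|y_u(t)\|_{C^\alpha(\overline\Omega)}+\int_t^{t+1}\|y_u\|_X\,dt'\le C .
$$

### 2.2. Comparison and fading memory

Let $\zeta\in W^{1,2}_D$ solve $\int_\Omega\mu\nabla v\cdot\nabla\zeta=\int_\Omega v$ for all $v\in W^{1,2}_D$. Standard truncation arguments show that $\zeta$ is nonnegative and bounded. We need a weighted form of the classical $L^1$-contraction principle, cf. [18].

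**Lemma 2.5.** *Let $y_1,y_2$ be bounded functions in $W^{1,2}(t_0,t_1;W_D^{-1,2})\cap L^2(t_0,t_1;W^{1,2}_D)$ with $\partial_ty_1+A\Xi(y_1)\le\partial_ty_2+A\Xi(y_2)$. Then $z=y_1-y_2$ satisfies*

$$
\int_\Omega\zeta z^+(t_1)+\int_{t_0}^{t_1}\!\!\int_\Omega\big(\Xi(y_1)-\Xi(y_2)\big)^+\le\int_\Omega\zeta z^+(t_0).
$$

*In particular, $y_1(t_0)\le y_2(t_0)$ implies $y_1\le y_2$.*

*Proof.* We test with $h_\varepsilon(z)\zeta$, where $h_\varepsilon(z)=\min(z^+/\varepsilon,1)$. By the chain rule, justified by mollification in time, the time derivative yields the two boundary terms as $\varepsilon\to0$. The flux is

$$
F=\mu\nabla\big(\Xi(y_1)-\Xi(y_2)\big)=\xi(y_1)\mu\nabla z+\big(\xi(y_1)-\xi(y_2)\big)\mu\nabla y_2 .
$$

Hence $\zeta h_\varepsilon'(z)F\cdot\nabla z\ge-C|\nabla y_2||\nabla z|\mathbf 1_{\{0<z<\varepsilon\}}$, and the right-hand side tends to zero in $L^1$. Finally, the integral of $h_\varepsilon(z)F\cdot\nabla\zeta$ tends to that of $\mu\nabla(\Xi(y_1)-\Xi(y_2))^+\cdot\nabla\zeta$. By the definition of $\zeta$, this is the remaining term. ∎

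**Corollary 2.6.** *Let $y_1,y_2$ be states of admissible controls, or time translates of such states, whose right-hand sides agree on $(t_0,t_1)$. Then*

$$
\int_{t_0}^{t_1}\|y_1-y_2\|_\infty\,dt\le C,
$$

*with $C$ independent of $t_0$ and $t_1$.*

*Proof.* Put $z=y_1-y_2$ and $e(t)=\int_\Omega\zeta|z(t)|$. Applying Lemma 2.5 in both directions gives

$$
e(t')+\xi_\bullet\int_t^{t'}\|z\|_{L^1}\le e(t)\qquad\text{for }t_0\le t\le t'\le t_1 .
$$

Since $e\le\|\zeta\|_{L^\infty}\|z\|_{L^1}$, the function $e$ decays exponentially. So does the integral of $\|z\|_{L^1}$ over successive unit intervals.

The Hölder bound of Lemma 2.4 and the measure density property of $\Omega$ give $\|z\|_\infty\le C\|z\|_{L^1}^{\alpha/(\alpha+d)}$. We apply Jensen's inequality on each unit interval and sum. ∎

We collect cost and state in

$$
k_u(t):=\Big(\tfrac12\|y_u(t)-y_d(t)\|_{L^2}^2+\tfrac\gamma2\|u(t)\|^2_{L^2(\Lambda)},\ y_u(t)\Big),\qquad G_T(u):=\int_0^Tk_u\,dt\in Z .
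$$

By the preceding results $\|k_u(t)\|_Z\le C$, and

$$
\int_{t_0}^{t_1}\|k_u-k_v\|_Z\,dt\le C\qquad\text{whenever }u=v\text{ on }(t_0,t_1).\tag{2.1}
$$

## 3. An abstract result on halving integrals

We show that the integral of a function with values in $\mathcal X:=\mathbb R\times X$ can be nearly halved in $Z$ with few cuts. The starting point is the following result.

**Theorem 3.1** ([14, Theorem 4]). *Let $x^0\in[-1,1]^n$, and let $r_l\in\mathbb R^n$ and $c_l\ge0$ satisfy $\sum_l e^{-c_l^2/16}\le n/16$. Then there is $x\in[-1,1]^n$ with at least $n/2$ coordinates in $\{-1,1\}$ and $|r_l\cdot(x-x^0)|\le c_l|r_l|_2$ for all $l$.*

In [14] the family $(r_l)$ is finite, and the coordinates are arbitrarily close to $\pm1$. Compactness of the cube gives the version above, also for countable families.

**Lemma 3.2.** *Let $g_1,\dots,g_n$ lie in the unit ball of $\mathcal X$, and let $x^0\in[-1,1]^n$. There is $x\in[-1,1]^n$ with at most $n/2$ coordinates in $(-1,1)$ such that*

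$$
\Big\|\sum_i(x_i-x_i^0)g_i\Big\|_Z\le Cn^{1/2-\sigma/d}.
$$

*Proof.* We extend the functions in $X$ boundedly to $W^{\sigma,q}(\mathbb R^d)$, with support in a fixed cube. We expand them in compactly supported orthogonal $C^3$-wavelets, normalized in $L^\infty$. Level $j\ge0$ has at most $C2^{jd}$ relevant coefficients $c_{jk}(v)$, and the standard wavelet estimates [17] give

$$
\|v\|_\infty\le C\sum_j\max_k|c_{jk}(v)|,\qquad \sum_k|c_{jk}(v)|^q\le C2^{-j(\sigma q-d)}\|v\|_X^q .\tag{3.1}
$$

Write $g_i=(g_i^0,v_i)$ and $r_{jk}:=(c_{jk}(v_i))_{i=1}^n$. Since $q\ge2$, Hölder's inequality yields

$$
\sum_k|r_{jk}|_2^q\le Cn^{q/2}2^{-j(\sigma q-d)} .\tag{3.2}
$$

For bounded $n$ the claim is trivial. For large $n$ we choose $J$ with $cn\le2^{Jd}\le n$ such that the vector $(g_i^0)_i$ and the vectors $r_{jk}$ with $j\le J$ number at most $n/32$. These vectors receive the threshold $0$.

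For $j>J$, a nonzero vector $r_{jk}$ receives the threshold $\Delta_j/|r_{jk}|_2$, where

$$
\Delta_j:=Kn^{1/2}2^{-J\sigma}2^{-\eta(j-J)},\qquad \eta:=\tfrac12(\sigma-d/q)>0 .
$$

Using $e^{-t^2/16}\le Ct^{-q}$ and (3.2), we find

$$
\sum_{j>J}\sum_k\exp\Big(-\frac{\Delta_j^2}{16|r_{jk}|_2^2}\Big)\le CK^{-q}2^{Jd}\sum_{j>J}2^{-\eta q(j-J)}\le\frac n{32}
$$

for a sufficiently large constant $K$.

Let $x$ be given by Theorem 3.1. The scalar component of $\sum_i(x_i-x_i^0)g_i$ vanishes, and so do the coefficients of level $j\le J$. The coefficients of level $j>J$ are bounded by $\Delta_j$. By (3.1), the norm is at most $C\sum_{j>J}\Delta_j\le Cn^{1/2-\sigma/d}$. ∎

**Proposition 3.3.** *Let $L>0$, $N\ge1$, and let $g$ lie in the unit ball of $L^\infty(0,L;\mathcal X)$. There is $\chi\colon(0,L)\to\{-1,1\}$ with at most $3N$ jumps such that*

$$
\Big\|\int_0^L\chi g\,dt\Big\|_Z\le CLN^{-1/2-\sigma/d}.
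$$

*Proof.* After decreasing $N$ by a factor of at most two, we may assume $N=2^n$. We construct step functions $\chi_k\colon(0,L)\to[-1,1]$ for $k=0,\dots,n$. The set $\{|\chi_k|<1\}$ will consist of at most $N2^{-k}$ intervals of length $\ell_k=L2^{-k}/N$, with $\chi_k$ constant on each. We start from $\chi_0=0$ and the uniform partition into $N$ intervals.

Given $\chi_k$, we bisect these intervals. We apply Lemma 3.2 to the means of $g$ over the halves, with the values of $\chi_k$ as starting point, adding zero vectors to reach exactly $2N2^{-k}$ vectors. We then apply the lemma once more, padded to $N2^{-k}$ vectors, to the halves whose value is still in $(-1,1)$. At most $N2^{-k-1}$ such halves remain. This defines $\chi_{k+1}$, and

$$
\Big\|\int_0^L(\chi_{k+1}-\chi_k)g\Big\|_Z\le C\ell_k(N2^{-k})^{1/2-\sigma/d}=CLN^{-1/2-\sigma/d}\,2^{-k(3/2-\sigma/d)} .
$$

Because $\sigma\le d$, these bounds are summable in $k$.

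After $n$ steps at most one interval is left, of length $L/N^2$. Setting $\chi=1$ there adds at most $CL/N^2\le CLN^{-1/2-\sigma/d}$. Jumps occur only at the initial nodes and at bisection points, and there are at most $N+\sum_kN2^{-k}\le3N$ of these. ∎

## 4. The duality gap for averaged-in-time state-constraints

We first prove that the attainable pairs of cost and integrated state form an almost convex set. The gap estimate then follows from a Slater condition.

### 4.1. Approximate convexity

Let $\mathcal R_T:=G_T(U_{\rm ad})\subset Z$.

**Theorem 4.1.** *Let Assumption 2.1 hold, and also Assumption 2.2 if $\sigma=2$. There is $C_1$ such that for every $T\ge1$ and every $z\in\operatorname{conv}\mathcal R_T$ some $u\in U_{\rm ad}$ satisfies*

$$
\|G_T(u)-z\|_Z\le C_1T^\theta .
$$

*Proof.* Let $\mathcal R^{(n)}$ be the set of arithmetic means of $2^n$ points of $\mathcal R_T$, with repetitions allowed. We claim that

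$$
\operatorname{dist}(z,\mathcal R^{(n)})\le C2^{-n(1-\theta)}T^\theta\qquad\text{for all }z\in\mathcal R^{(n+1)}.\tag{4.1}
$$

This proves the theorem, since the bounds are summable, $\mathcal R^{(0)}=\mathcal R_T$, and $\bigcup_n\mathcal R^{(n)}$ is dense in $\operatorname{conv}\mathcal R_T$.

Let $K=2^n$ and $z=\frac1{2K}\sum_{i=1}^K(G_T(u_i)+G_T(v_i))$. We treat all $K$ pairs at once. Place $K$ copies $I_1,\dots,I_K$ of $(0,T)$ in a row, forming an interval of length $L=KT$, and set $g=k_{u_i}-k_{v_i}$ on $I_i$. Divide each copy into cells of equal length in $[1,2)$, and let $\tilde g$ be the cellwise mean of $g$. Lemma 2.4 gives $\|\tilde g(t)\|_{\mathcal X}\le C$.

We apply Proposition 3.3 to $\tilde g$ with $N=L^\theta$, for which $LN^{-1/2-\sigma/d}=N$. The integrals of $\chi g$ and $\chi\tilde g$ agree on every cell without a jump. On each of the at most $3N$ other cells they differ by at most $C$ in $Z$. Hence

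$$
\Big\|\int_0^L\chi g\,dt\Big\|_Z\le CN .\tag{4.2}
$$

Define $\hat u_i$ on $(0,T)$ as $u_i$ where $\chi|_{I_i}=1$, and as $v_i$ where $\chi|_{I_i}=-1$. This control is admissible. Let $N_i$ be the number of jumps inside $I_i$. Before the first jump, the state of $\hat u_i$ coincides with that of $u_i$ or $v_i$. On each later piece we use (2.1). This gives

$$
\Big\|G_T(\hat u_i)-\tfrac12\big(G_T(u_i)+G_T(v_i)\big)-\tfrac12\int_{I_i}\chi g\,dt\Big\|_Z\le CN_i .
$$

Summing over $i$ and using (4.2), we obtain

$$
\Big\|\frac1K\sum_iG_T(\hat u_i)-z\Big\|_Z\le \frac{CN}K=CK^{\theta-1}T^\theta,
$$

which is (4.1). ∎

### 4.2. The gap estimate

**Assumption 4.2.** The bounds $y_a,y_b$ belong to $C(\overline\Omega)$, except that one of them may be identically infinite. There are $\delta>0$ and $T_0\ge1$ such that for each $T\ge T_0$ some $u_{\rm Sl}\in U_{\rm ad}$ satisfies

$$
y_a+\delta\le\frac1T\int_0^Ty_{u_{\rm Sl}}\,dt\le y_b-\delta .
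$$

Let $\mathcal C=\{z\in C(\overline\Omega):y_a\le z\le y_b\}$, and let $h(\nu)=\sup_{z\in\mathcal C}\langle\nu,z\rangle$ for $\nu\in\mathcal M(\overline\Omega)$. The Lagrangian, the dual function and the dual value are

$$
\mathcal L_T(u,\nu):=j_T(u)+\Big\langle\nu,\int_0^Ty_u\,dt\Big\rangle-Th(\nu),\qquad
\mathcal D_T(\nu):=\inf_{u\in U_{\rm ad}}\mathcal L_T(u,\nu),\qquad D_T:=\sup_\nu\mathcal D_T(\nu).
$$

**Theorem 4.3.** *Let the assumptions of Theorem 4.1 and Assumption 4.2 hold. For $T\ge T_0$ the dual problem has a solution $\bar\nu_T$ with $\|\bar\nu_T\|_{\mathcal M}\le C$, and*

$$
0\le V_T-D_T\le CT^\theta .
$$

*Proof.* Let

$$
V_T^c:=\inf\{z_0:(z_0,z_1)\in\operatorname{conv}\mathcal R_T,\ z_1\in T\mathcal C\}.
$$

Weak duality gives $D_T\le V_T^c\le V_T$. We separate $\operatorname{conv}\mathcal R_T$ from the open convex set $(-\infty,V_T^c)\times T\operatorname{int}\mathcal C$. This yields $(\nu_0,\nu)\ne0$ with $\nu_0\ge0$ and

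$$
\nu_0z_0+\langle\nu,z_1\rangle\ge\nu_0V_T^c+Th(\nu)\qquad\text{on }\mathcal R_T .
$$

The Slater point excludes $\nu_0=0$. Thus $\bar\nu_T=\nu/\nu_0$ is dual optimal and $D_T=V_T^c$. The bound on $\bar\nu_T$ follows from

$$
\mathcal D_T(0)\ge0,\qquad \mathcal D_T(\nu)\le\mathcal L_T(u_{\rm Sl},\nu)\le T\big(C-\delta\|\nu\|_{\mathcal M}\big).\tag{4.3}
$$

Put $\eta=C_1T^{\theta-1}/\delta$. If $\eta\ge1$, then $V_T-D_T\le j_T(u_{\rm Sl})\le C\eta T$, and we are done.

Otherwise choose $z\in\operatorname{conv}\mathcal R_T$ with $z_1\in T\mathcal C$ and $z_0\le D_T+1$. The second component of $(1-\eta)z+\eta G_T(u_{\rm Sl})$ satisfies the bounds $Ty_a$ and $Ty_b$ with margin $\eta\delta T=C_1T^\theta$. The control that Theorem 4.1 provides for this point is therefore feasible. Its cost is at most $D_T+1+C\eta T+C_1T^\theta$. ∎

This gives a global counterpart of the first-order conditions in [12, Theorem 4.4].

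**Corollary 4.4.** *Under the assumptions of Theorem 4.3, every global solution $\bar u$ of $(\mathrm{OCP}_T)$ satisfies*

$$
\mathcal L_T(\bar u,\bar\nu_T)\le\inf_{u\in U_{\rm ad}}\mathcal L_T(u,\bar\nu_T)+CT^\theta,\qquad
0\le Th(\bar\nu_T)-\Big\langle\bar\nu_T,\int_0^Ty_{\bar u}\,dt\Big\rangle\le CT^\theta .
$$

*Proof.* Both defects are nonnegative, and their sum is $V_T-D_T$. ∎

## 5. Optimality of the exponents

If $\xi$ is constant, then $(\mathrm{OCP}_T)$ is convex, and $V_T=D_T$ under Assumption 4.2. For every other $\xi$ the rate of Theorem 4.3 is attained.

**Theorem 5.1.** *Let $d\in\{2,3\}$, $\sigma\in\{1,2\}$ and $\gamma>0$, and let $\xi$ be a nonconstant function as in Assumption 2.1. Let $\Omega$ be the unit ball, $\Gamma_D=\partial\Omega$, and $\mu$ the identity. There are data satisfying Assumptions 2.1 and 4.2, and also Assumption 2.2 if $\sigma=2$, such that*

$$
\limsup_{T\to\infty}\,T^{-\theta}(V_T-D_T)>0 .
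$$

*The control is scalar, the state-constraint is one-sided, and $f$ is the only datum that depends on time.*

In our example the cost favours two mirror-image regimes, and the constraint requires equal shares of both. The source then prevents this from being achieved with few switches. Until $\varepsilon$ is fixed in Section 5.3, all constants are independent of $\varepsilon$.

### 5.1. The data

Let $\beta:=\Xi^{-1}\in C^3(\mathbb R)$, so that $1/\xi^\bullet\le\beta'\le1/\xi_\bullet$. There is $w_*$ with $\beta''(w_*)\ne0$. Replacing $y$ by $-y$ if necessary, we assume $\beta''(w_*)>0$ and construct a problem with an upper bound.

Let $\hat x$ be the reflection of $x$ in the plane $\{x_1=0\}$. "Even" and "odd" refer to this reflection. We fix the following objects.

- A radial function $w_0\in C_c^\infty(\Omega)$ that equals $w_*$ for $|x|\le3/4$.
- The positive first Dirichlet eigenfunction $\phi$ of $-\Delta\phi=\lambda\beta'(w_0)\phi$ on the half ball $\{x_1>0\}$, with maximum $1$. We extend it oddly, so that $\phi\in C^2(\overline\Omega)$ solves the same equation in $\Omega$.
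- A closed cube $\omega\subset\{|x|<3/4,\ x_1>0\}$ and the set $\omega':=\omega\cup\hat\omega$.

For small $\varepsilon>0$ define

$$
\beta_e(x,v):=\tfrac12\big[\beta(w_0+\varepsilon\phi+v)+\beta(w_0-\varepsilon\phi+v)\big],\qquad
\beta_o(x,v):=\tfrac12\big[\beta(w_0+\varepsilon\phi+v)-\beta(w_0-\varepsilon\phi+v)\big].
$$

These functions are even and odd in $x$, respectively. The data are

$$
\begin{gathered}
|u|\le1,\qquad Bu=-\varepsilon u\,\Delta\phi,\qquad f=-\Delta(w_0+\psi),\qquad y_0=\beta(w_0),\\
y_d=\beta(w_0)+\Theta\beta''(w_0),\qquad y_a=-\infty,\qquad y_b=\beta_e(\cdot,0)+\operatorname{dist}(\cdot,\omega').
\end{gathered}\tag{5.1}
$$

We take $\gamma=\varepsilon^2/4$. Any prescribed $\gamma>0$ is obtained from this by rescaling $u$, its bounds and $B$.

The function $\psi(t,x)$ will be chosen later. It is locally Lipschitz in $(t,x)$, even in $x$ and supported in $\omega'$, and it satisfies

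$$
\psi(0)=0,\qquad |\psi|+|\partial_t\psi|\le\varepsilon^3 .\tag{5.2}
$$

Put $\Phi(x,w)=\frac12(\beta(w)-y_d(x))^2$. Since $\Phi_{ww}(x,w_0)=\beta'(w_0)^2-\Theta\beta''(w_0)^2$, we can fix $\Theta$ so large that

$$
\int_\Omega\Phi_{ww}(x,w_0)\phi^2\,dx\le-4 .\tag{5.3}
$$

For small $\varepsilon$ we have

$$
y_0+c\varepsilon^2\le y_b,\qquad \tfrac12\big[\beta(w_0+\varepsilon b\phi)+\beta(w_0-\varepsilon b\phi)\big]\le y_b\quad\text{for }|b|\le1 .\tag{5.4}
$$

Indeed, on a fixed neighbourhood of $\omega'$ we have $w_0=w_*$ and $|\phi|\ge c$, so both inequalities follow from $\beta''(w_*)>0$. Outside this neighbourhood, the distance term dominates the remaining differences, which are $O(\varepsilon^2)$.

### 5.2. Reduction to a scalar equation

For $u\in U_{\rm ad}$ let $a$ solve $a'=\lambda(u-a)$ with $a(0)=0$. Then $|a|\le1$ and $|a'|\le2\lambda$. We set

$$
W:=w_0+\varepsilon a\phi+\psi,\qquad E:=\int_0^T(1-|a|)\,dt,\qquad \Psi:=\int_0^T\|\partial_t\psi\|_\infty\,dt .
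$$

Let $\varsigma=1$ where $a\ge0$ and $\varsigma=-1$ elsewhere. Integrating $|a|'=\lambda(\varsigma u-|a|)$ gives $\int_0^T(1-\varsigma u)\,dt\le E$. Consequently

$$
\int_0^T(1-u^2)\,dt\le2E,\qquad \int_0^T|a'|\,dt\le2\lambda E .\tag{5.5}
$$

**Lemma 5.2.** *Let $\varepsilon$ be sufficiently small. There are numbers $\mathcal J_T$, independent of $u$, such that the following holds for all $u\in U_{\rm ad}$ and $T\ge1$.*

1. *We have $|\Xi(y_u)-W|\le\rho(t)$ for a function $\rho$ with*
$$
\sup\rho\le C\sup_t\big(\varepsilon^2|a'|+\|\partial_t\psi\|_\infty\big),\qquad\int_0^T\rho\,dt\le C(\varepsilon^2E+\Psi).
$$
2. *We have $\int_0^T\|y_u-\beta_e(\cdot,\psi)-a\beta_o(\cdot,\psi)\|_\infty\,dt\le C(E+\Psi)$.*
3. *We have $\varepsilon^2E-C(1+\Psi)\le j_T(u)-\mathcal J_T\le C(1+E+\Psi)$.*

*Proof.* 1. In the ball, $\zeta=(1-|x|^2)/(2d)$. Put $R(t)=\varepsilon^2|a'|+\|\partial_t\psi\|_\infty$. The residual of $W$ is

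$$
r:=\partial_t\beta(W)-\Delta W-Bu-f=\varepsilon a'\phi\,\big(\beta'(W)-\beta'(w_0)\big)+\beta'(W)\partial_t\psi .
$$

Since $|\phi|\le C\zeta$ in $\Omega$ and $\zeta\ge c$ on $\omega'$, we have $|r|\le C_2R\zeta$. Let $\rho$ solve

$$
\rho'=-\tfrac12\xi_\bullet\rho+C_2\xi^\bullet R,\qquad\rho(0)=0 .
$$

The stated bounds on $\rho$ follow from this equation and (5.5). In particular, $0\le\rho\le C\varepsilon^2$.

The residual of $W_\pm=W\pm\rho\zeta$, multiplied by $\pm1$, equals

$$
\pm r\pm\big(\beta'(W_\pm)-\beta'(W)\big)\partial_tW+\beta'(W_\pm)\rho'\zeta+\rho .
$$

Because $|\partial_tW|\le C\varepsilon$, this is at least

$$
-C_2R\zeta-C\varepsilon\rho+C_2R\zeta-\rho/2+\rho\ge0 .
$$

Lemma 2.5 now gives $\beta(W_-)\le y_u\le\beta(W_+)$.

2. We have $\beta(w_0+\varepsilon\varsigma\phi+\psi)=\beta_e(\cdot,\psi)+\varsigma\beta_o(\cdot,\psi)$ and $|a-\varsigma|=1-|a|$. The integrand is therefore at most $C(\rho+1-|a|)$.

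3. Let $w=\Xi(y_u)$, and write

$$
\Phi(x,w)=\Phi(x,w_0)+\Phi_w(x,w_0)(w-w_0)+\tilde\Phi(x,w).
$$

Integrating the state equation in time gives

$$
\int_0^T(w-w_0-\psi)\,dt=\varepsilon\phi\int_0^Tu\,dt-(-\Delta)^{-1}\big(y_u(T)-y_0\big).
$$

The function $\Phi_w(\cdot,w_0)$ is even and $\phi$ is odd. Hence the linear term contributes $\int_0^T\!\int_\Omega\Phi_w(x,w_0)\psi+O(1)$ to the cost, whatever the control.

Next let

$$
F(t,b):=\int_\Omega\tilde\Phi\big(x,w_0+\varepsilon b\phi+\psi(t)\big)\,dx .
$$

This function is even in $b$. By (5.3), $F_{bb}\le-3\varepsilon^2$ for $|b|\le1$ and small $\varepsilon$. Therefore

$$
\tfrac32\varepsilon^2(1-b^2)\le F(t,b)-F(t,1)\le C(1-|b|).\tag{5.6}
$$

Between $w$ and $W$ we have $|\tilde\Phi_w|\le C\varepsilon$. Part 1 thus yields

$$
\Big|\int_0^T\!\!\int_\Omega\tilde\Phi(x,w)-\int_0^TF(t,a(t))\,dt\Big|\le C\varepsilon^3E+C\Psi .
$$

Finally, by (5.5) the control cost lies between $\gamma T/2-\varepsilon^2E/4$ and $\gamma T/2$. If $C\varepsilon\le1/4$, the claim follows with

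$$
\mathcal J_T:=\int_0^T\!\!\int_\Omega\big(\Phi(x,w_0)+\Phi_w(x,w_0)\psi\big)+\int_0^TF(t,1)\,dt+\frac{\gamma T}2 .\qquad∎
$$

For $u=0$, part 1 and (5.2) give $|y_u-y_0|\le C\varepsilon^3$. By (5.4), Assumption 4.2 therefore holds with $u_{\rm Sl}=0$ when $\varepsilon$ is small.

### 5.3. The source and the proof of Theorem 5.1

We now fix $\varepsilon$ so small that the preceding statements hold and $\beta''\ge c$ on $[w_*-2\varepsilon,w_*+2\varepsilon]$. From now on, constants may depend on $\varepsilon$. We then have

$$
\beta_o(x,0)\ge c,\qquad\partial_v\beta_o(x,v)\ge c\qquad\text{for }x\in\omega,\ |v|\le\varepsilon .\tag{5.7}
$$

Since $1/\xi^\bullet\le\partial_v\beta_e\le1/\xi_\bullet$, the equation

$$
\beta_e(x,\Pi(x,\kappa))=\beta_e(x,0)+\kappa
$$

defines a $C^2$-function $\Pi$. It is even in $x$ and satisfies $\Pi(x,0)=0$ and $\xi_\bullet\le\partial_\kappa\Pi\le\xi^\bullet$.

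The source consists of consecutive stages. For a large power of two $m$, a stage of size $m$ consists of $m$ consecutive intervals $I_1,\dots,I_m$ of length $\ell$, where

$$
\ell:=m^{1/2+\sigma/d},\qquad\tau:=m^{-\sigma/d}.
$$

Let $\mathsf H\in\{\pm1\}^{m\times m}$ be a Hadamard matrix whose first column consists of ones. Thus $\mathsf H\mathsf H^\top=m\,\mathrm{Id}$, and all other columns have sum zero.

Choose points $x^1,\dots,x^m\in\omega$ and smooth functions $e_2,\dots,e_m$ with disjoint supports in $\omega$ such that

$$
e_k(x^l)=\delta_{kl},\qquad|\nabla^je_k|\le Cm^{j/d}\quad(j=0,1,2).
$$

We extend the $e_k$ evenly. For $t\in I_i$ we put

$$
\kappa(t,x):=\tau\min\{1,\operatorname{dist}(t,\partial I_i)\}\sum_{k=2}^m\mathsf H_{ik}e_k(x),\qquad\psi:=\Pi(x,\kappa).
$$

Then $|\psi|+|\partial_t\psi|\le C\tau$ and $\|\psi(t)\|_{W^{\sigma,\infty}}\le C$, uniformly in $m$. Over the whole stage, $\kappa$ has time integral zero, and $\|\partial_t\psi\|_\infty$ has integral at most $Cm\tau$.

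We concatenate stages of sizes $m_1<m_2<\cdots$. Let $m_1$ be so large that (5.2) holds. If $T_n$ denotes the end of the $n$-th stage, we also require $m_n\ge T_{n-1}^2$. The resulting $f$ belongs to $L^\infty(\mathbb R_+,W^{-1,p}_D)$, and to $L^\infty(\mathbb R_+,L^2)$ if $\sigma=2$.

Let $T=T_n$ and $m=m_n$. Then $T=T_{n-1}+m^{1/\theta}$, and as $n\to\infty$,

$$
T^\theta\sim m,\qquad T_{n-1}+m\tau+\Psi=o(m),\qquad\int_0^T\beta_e(x,\psi)\,dt=T\beta_e(x,0).\tag{5.8}
$$

All $o(m)$-terms below are uniform in the control.

*A. The dual value.* The constant controls $u=\pm1$ have opposite functions $a$ and satisfy $E\le1/\lambda$. By Lemma 5.2 and (5.8), their costs are $\mathcal J_T+o(m)$. The mean of their two integrated states is at most $Ty_b+o(m)$. The dual solution $\bar\nu_T$ is nonnegative, and it is uniformly bounded by Theorem 4.3. Therefore

$$
D_T\le\tfrac12\big(\mathcal L_T(1,\bar\nu_T)+\mathcal L_T(-1,\bar\nu_T)\big)\le\mathcal J_T+o(m).\tag{5.9}
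$$

*B. A consequence of feasibility.* Let $u$ be feasible and $x\in\omega$. At both $x$ and $\hat x$ we have $y_b=\beta_e(x,0)$, while $\beta_o$ takes opposite values. The two constraints, Lemma 5.2.2 and (5.8) give

$$
\Big|\int_0^Ta(t)\,\beta_o(x,\psi(t,x))\,dt\Big|\le CE+o(m).\tag{5.10}
$$

We evaluate (5.10) at the points $x^k$. Discarding the earlier stages changes the integral by $O(T_{n-1})$. Replacing the time cutoff in $\kappa$ by $1$ changes it by $O(m\tau)$. Both errors are $o(m)$.

Let $a_i$ be the mean of $a$ over the interval $I_i$ of the last stage. During that stage $\psi$ vanishes at $x^1$. Hence (5.7) gives

$$
\ell\Big|\sum_ia_i\Big|\le CE+o(m).
$$

For $k\ge2$, the quantity $\beta_o(x^k,\Pi(x^k,\tau\mathsf H_{ik}))$ depends on $i$ only through the sign $\mathsf H_{ik}$. It therefore equals $b_k+b_k'\mathsf H_{ik}$, where $|b_k|\le C$ and, by (5.7), $b_k'\ge c\tau$. Combining this with the estimate for $k=1$, we obtain

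$$
\ell\tau\Big|\sum_ia_i\mathsf H_{ik}\Big|\le CE+o(m)\qquad\text{for }k=1,\dots,m .
$$

Now $\ell\tau=m^{1/2}$ and $\sum_k(\sum_ia_i\mathsf H_{ik})^2=m\sum_ia_i^2$. It follows that

$$
m^{1/2}\Big(\sum_ia_i^2\Big)^{1/2}\le CE+o(m).\tag{5.11}
$$

*C. The primal value.* If $|a_i|>1/2$ for at least $m/2$ indices, then (5.11) gives $E\ge cm$ for large $n$.

Otherwise $|a_i|\le1/2$ for at least $m/2$ indices. For each of them, the continuous function $a$ takes the value $a_i$ somewhere in $I_i$. Since $|a'|\le2\lambda$, this implies $\int_{I_i}(1-|a|)\,dt\ge c$. Again we obtain $E\ge cm$.

Lemma 5.2.3 now yields $V_T\ge\mathcal J_T+cm-o(m)$. Together with (5.8) and (5.9), this proves Theorem 5.1. ∎

**Remark 5.3.** The proof of Theorem 4.3 turns any bound in Theorem 4.1 into a gap bound of the same order. The exponent in Theorem 4.1 is therefore optimal as well.

## 6. The case of time-independent data

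In this section $u_a$, $u_b$, $f$ and $y_d$ do not depend on time.

### 6.1. The long-time limit

**Theorem 6.1.** *Let the assumptions of Theorem 4.3 hold with time-independent data. Then $\mathcal D_\infty(\nu):=\lim_{T\to\infty}\mathcal D_T(\nu)/T$ exists for every $\nu$. With $v_\infty:=\sup_\nu\mathcal D_\infty(\nu)$ we have*

$$
Tv_\infty-C\le V_T\le Tv_\infty+CT^\theta\qquad\text{for }T\ge T_0 .
$$

*Proof.* It suffices to consider $\nu$ with $h(\nu)<\infty$. An admissible control on $(0,T+T')$ is an arbitrary concatenation of admissible controls on $(0,T)$ and $(0,T')$. We compare the state on the second interval with the state restarted from $y_0$. Corollary 2.6 gives

$$
|\mathcal D_{T+T'}(\nu)-\mathcal D_T(\nu)-\mathcal D_{T'}(\nu)|\le C_\nu:=C(1+\|\nu\|_{\mathcal M}).
$$

Thus $\mathcal D_T+C_\nu$ is subadditive in $T$, and $\mathcal D_T-C_\nu$ is superadditive. By Fekete's lemma the limit exists, and $|\mathcal D_T(\nu)-T\mathcal D_\infty(\nu)|\le C_\nu$.

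By (4.3), the suprema of $\mathcal D_T$ and $\mathcal D_\infty$ can be taken over a fixed ball. Hence $|D_T-Tv_\infty|\le C$, and Theorem 4.3 completes the proof. ∎

### 6.2. Steady states and pointwise constraints

For steady states, averaged and pointwise constraints coincide. Let $v_{\rm st}$ be the least cost per unit time among the steady states of admissible time-independent controls that satisfy $y_a\le y\le y_b$.

Let $V_T^{\rm pt}$ and $D_T^{\rm pt}$ be the primal and dual values when $y_a\le y_u\le y_b$ is imposed on all of $[0,T]\times\overline\Omega$. The multipliers are then measures on that set.

**Proposition 6.2.** *For every nonconstant $\xi$ as in Assumption 2.1 there are time-independent data satisfying Assumptions 2.1, 2.2 and 4.2, with a strictly feasible steady state, such that*

$$
v_\infty<v_{\rm st}\qquad\text{and}\qquad V_T^{\rm pt}-D_T^{\rm pt}\ge cT\quad\text{for large }T .
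$$

*Proof.* We take the data (5.1) with $\psi=0$. Then $\mathcal J_T=T\mathcal J_1$, and $u=0$ has the strictly feasible steady state $y_0$. Lemma 5.2.3 gives $V_T\ge T\mathcal J_1-C$, and the argument for (5.9) gives $D_T\le T\mathcal J_1+C$. By Theorems 4.3 and 6.1, $v_\infty=\mathcal J_1$.

The steady state of a constant control $u$ is $\beta(w_0+\varepsilon u\phi)$. By (5.6), its cost per unit time is at least $\mathcal J_1+\varepsilon^2(1-u^2)$. The feasible values of $u$ form a compact set, which excludes $\pm1$ by (5.7). Hence $v_{\rm st}>v_\infty$.

Now let $u$ satisfy the pointwise constraints, and fix $x\in\omega$. The constraints at $x$ and $\hat x$ give

$$
|a(t)|\,\beta_o(x,0)\le\|y_u(t)-\beta_e(\cdot,0)-a(t)\beta_o(\cdot,0)\|_\infty .
$$

Integrating and using Lemma 5.2.2, we find $c(T-E)\le CE$, so $E\ge cT$. Therefore $V_T^{\rm pt}\ge T(\mathcal J_1+c)-C$.

For the dual value we use the controls $u^\pm(t)=\pm\min\{1,t/\sqrt T\}$. They satisfy $|a'|\le T^{-1/2}$ and $E\le C\sqrt T$. By Lemma 5.2.1 and (5.4), the mean of their states is at most $y_b+CT^{-1/2}$ everywhere.

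For large $T$, give weight $\eta=C'T^{-1/2}$ to $u=0$ and weight $(1-\eta)/2$ to each of $u^\pm$. If $C'$ is large enough, the resulting convex combination of states satisfies the pointwise constraint. Averaging the Lagrangian with these weights and using Lemma 5.2.3 gives $D_T^{\rm pt}\le T\mathcal J_1+C\sqrt T$. ∎

**Remark 6.3.** In this example, global solutions of $(\mathrm{OCP}_T)$ satisfy $E\le CT^\theta$, by Lemma 5.2.3 and Theorem 6.1. The argument for (5.10) then gives $|\int_0^Ta\,dt|\le CT^\theta$. By Lemma 5.2.1, optimal states therefore spend asymptotically half of the time near each of the two steady states $\beta(w_0\pm\varepsilon\phi)$. Both of these are infeasible for the stationary problem.

We do not know whether the exponent $\theta$ is optimal for time-independent data.

## Appendix A. Proof of Lemma 2.4

We use two results of Meinlschmidt and Rehberg [16] on the linear problem

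$$
\partial_tz-\nabla\cdot\varphi\mu\nabla z=g\in L^s(J,W^{-1,p}_D)
$$

on a fixed bounded interval $J$, with zero initial value. They are stated in [16] with an additional zero-order term, which can be omitted by [12, Appendix A].

- **(H)** [16, Theorem 2.13]. There is $\alpha>0$ such that $\|z\|_{C^\alpha(\overline J\times\overline\Omega)}\le C\|g\|_{L^s(J,W^{-1,p}_D)}$, uniformly for measurable $\varphi$ with values in $[\xi_\bullet,\xi^\bullet]$.
- **(M)** [16, Lemma 5.5]. For positive $\varphi\in C(\overline J\times\overline\Omega)$, the map $g\mapsto z$ is bounded into $W^{1,s}(J,W^{-1,p}_D)\cap L^s(J,W^{1,p}_D)$. It depends continuously on $\varphi$ in the operator norm.

### A.1. Rough data

Let $y=y_u$ and $g=Bu+f$. For negative times we put $y=y_0$ and $g=A\Xi(y_0)$. The state equation then holds on $\mathbb R$, with $g$ bounded in $W^{-1,p}_D$. The energy estimate and Poincaré's inequality give

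$$
\|y(t)\|_{L^2}^2+\int_t^{t+1}\|y\|_{W^{1,2}}^2\,dt'\le C\qquad\text{for all }t .
$$

Fix $t$, and let $\vartheta$ be the piecewise linear function with $\vartheta(t-1)=0$ and $\vartheta=1$ on $[t,t+1]$. On $J=(t-1,t+1)$, the function $z=\vartheta y$ solves the linear problem with $\varphi=\xi(y)$ and right-hand side $\vartheta g+\vartheta'y$. This right-hand side is bounded in $W^{-1,p}_D$, because $L^2\hookrightarrow W^{-1,p}_D$ for $p<4$ and $d\le3$.

By (H), $y$ is bounded in $C^\alpha([t,t+1]\times\overline\Omega)$, uniformly in $t$ and $u$. After translation in time, the coefficients $\xi(y)|_{\overline J\times\overline\Omega}$ therefore lie in one compact set of positive continuous functions. The operator norms in (M) are bounded on this set. Hence $\|y\|_{L^s(t,t+1;W^{1,p})}\le C$.

### A.2. Regular data

Now $g$ is bounded in $L^2$, also for negative times. Let $w=\Xi(y)$, and let $A_s$ be the operator belonging to the symmetric part of $\mu$. Since $\mu$ is Lipschitz, $A-A_s$ is bounded from $H^1_0$ to $L^2$. Thus

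$$
\partial_ty+A_sw=\tilde g,
$$

where $\tilde g$ is bounded in $L^2(t,t+1;L^2)$ uniformly in $t$.

We take Steklov averages, indicated by a subscript $h$, and test with $\vartheta^2\partial_tw_h$. Monotonicity of $\Xi$ gives

$$
\partial_ty_h\,\partial_tw_h\ge\xi_\bullet|\partial_ty_h|^2,\qquad|\partial_tw_h|\le\xi^\bullet|\partial_ty_h| .
$$

Using the symmetry of $A_s$, we obtain

$$
\int_J\vartheta^2\|\partial_ty_h\|_{L^2}^2\le C\int_J\big(\|\tilde g_h\|_{L^2}^2+\|\nabla w_h\|_{L^2}^2\big)\le C .
$$

Letting $h\to0$ bounds $\partial_ty$, and hence $Aw$, in $L^2(t,t+1;L^2)$. Elliptic regularity [10, Theorem 2.4.2.5] then bounds $w$ in $L^2(t,t+1;H^2)$. Finally, $w$ is uniformly bounded and $H^2\hookrightarrow W^{1,4}$, so

$$
\|y\|_{H^2}=\|\Xi^{-1}(w)\|_{H^2}\le C\big(1+\|w\|_{H^2}^2\big).
$$

Integration over $(t,t+1)$ completes the proof. ∎
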